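# THREE RUNNING TOTALS: A SHORT PROOF OF EXACT ASSESSMENT UNDER FRESH CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*The Price of Choosing* shows that the complete-subset interval score of $A$ calibrated forecasts on $N$ observations, and every delete-one value, can be computed in $O(AN\log N)$ arithmetic operations. This note proves that result at full strength from one identity: the score of any dataset is an integral of a function of three totals, each additive over observations. Deleting an observation is then a subtraction under the integral and needs no new counting argument. One sort evaluates everything, and neither ties nor collapsed intervals are separate cases. A second short argument proves the same paper's paired envelope, including its sharp uniform constant 8, and gives the best constant at each rank.

## 1 INTRODUCTION

Suppose a forecaster scores each past observation against every possible calibration pool, and then asks how the average changes when one observation is removed. Anonymous (2026) answers by finding which observation supplies the calibration correction. That requires tracking the relative positions of three observations: the one supplying the correction, the one being scored and the one deleted.

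It is easier to ask only whether the correction exceeds a threshold $t$. For example, the largest of four residuals exceeds $t$ unless all four are at most $t$. The chance of this depends only on how many available residuals are at most $t$. The interval score is an integral of such yes-or-no events, so no other information about the pool is needed.

**Contributions.** First, this note proves the main result of Anonymous (2026), their Proposition 1, by applying one threshold identity to the full data and to every deletion (Section 3). Second, it proves their other central result, Proposition 2, by writing the block score as a maximum. This also determines the optimal constant at each rank, which that paper leaves open for general endpoint changes (Section 4). The complete proofs are in Appendices A and B and rely on no cited result.

## 2 THE SCORE OF A CALIBRATED INTERVAL

Fix integers $1\le k\le m$, a level $0<\alpha<1$ and one fitted candidate. Row $j$ has outcome $y_j$, scale $c_j>0$ and raw interval $[L_j,U_j]=[z_j-v_j,z_j+v_j]$ with $v_j\ge0$. Put

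$$e_j=|y_j-z_j|,\qquad r_j=\frac{\max\{L_j-y_j,\,y_j-U_j\}}{c_j}=\frac{e_j-v_j}{c_j},\qquad f_j=-\frac{v_j}{c_j}\le r_j .$$

A pool of $m$ rows supplies the correction $q$, its $k$th smallest residual. Under *signed* correction, query $j$ receives the interval with center $z_j$ and half-width $h=(v_j+c_jq)_+$. The positive part is midpoint collapse. Its interval score is

$$\ell_j(q)=2h+\frac2\alpha(e_j-h)_+ .\tag{1}$$

For a set $V$ of at least $m+1$ rows, the *complete estimate* $U(V)$ averages $\ell_j(q)$ over all $j\in V$ and all size-$m$ pools in $V\setminus\{j\}$. On $N$ rows, write $U_{-i}$ for the complete estimate with row $i$ removed.

**One operator suffices.** *Nonnegative* correction uses $q_+$ in place of $q$, so $h\ge v_j$. Replacing every $e_j$ by $\max(e_j,v_j)$ therefore leaves its scores unchanged. This replacement turns each $r_j$ into $(r_j)_+$, and hence the $k$th smallest residual into $q_+$. Nonnegative correction is thus signed correction of the modified rows. From now on the correction is signed, the $e_j\ge0$ are arbitrary, and $r_j=(e_j-v_j)/c_j$.

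## 3 EXACT ASSESSMENT FROM THREE TOTALS

For a set $V$ of $\nu\ge m+1$ rows and a threshold $t$, define

$$n(t)=\sum_{j\in V}\mathbf 1\{r_j\le t\},\qquad P(t)=\sum_{j\in V}c_j\mathbf 1\{r_j\le t\},\qquad M(t)=\sum_{j\in V}c_j\mathbf 1\{f_j\le t<r_j\}.$$

For any integer $x$, let $H_\nu(x)$ be the probability that the $k$th smallest element of a uniform $m$-subset of $\{1,\dots,\nu-1\}$ exceeds $x$. It equals one for $x\le0$ and zero for $x\ge\nu-1$. Set

$$\phi_\nu(x)=2H_\nu(x)+\frac2\alpha\{1-H_\nu(x)\},\qquad \psi_\nu(x)=2H_\nu(x-1).$$

The threshold identity is

$$\nu\,U(V)=\int_{\mathbb R}\bigl\{M(t)\,\phi_\nu(n(t))+P(t)\,\psi_\nu(n(t))\bigr\}\,dt.\tag{2}$$

**Proposition 1 (Complete estimate and all deletions; Anonymous, 2026).** *Let $1\le k\le m$ and $0<\alpha<1$. Take $A$ fitted candidates, each with its own positive scale, and any $N\ge m+2$ finite observations, with ties allowed and no sampling assumption. Under either correction, with midpoint collapse, $O(AN\log N)$ arithmetic operations give every candidate's complete estimate and all its values $U_{-1},\dots,U_{-N}$. A deleted row serves neither as query nor in a pool, while $m$, $k$ and the candidate stay fixed. Workspace is $O(N)$ per candidate, and the outputs occupy $O(AN)$.*

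**Why deletion needs no new count.** The right side of (2) sees the data only through $(n,P,M)$. One row's contribution to this triple changes only at $f_i$ and $r_i$. Subtracting it expresses every $U_{-i}$ through the same four running integrals (Appendix A). Apart from one sort of $2N$ numbers, the work per candidate is $O(N)$, uniformly in $m$ and $k$.

## 4 THE PAIRED ENVELOPE AT EVERY RANK

Let $d=m+1$ and $s=d-k$. On a block of $d$ rows, write $K_a$ for candidate $a$'s complete estimate. Suppose candidates $a$ and $b$ share scales $c_j\le c_{\max}$ and satisfy

$$|L_{a,j}-L_{b,j}|\le\epsilon c_j,\qquad |U_{a,j}-U_{b,j}|\le\epsilon c_j\qquad\text{for every row }j.\tag{3}$$

**Proposition 2 (The optimal paired envelope).** *Under (3) and either correction,*

$$|K_a-K_b|\le\Gamma c_{\max}\epsilon,\qquad \Gamma=\frac{4k+(4/\alpha-2)s}{d}.\tag{4}$$

*For every $1\le k\le m$ and $0<\alpha<1$, some block attains equality under both corrections.*

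**Recovering the constant 8.** Since $\Gamma$ is a weighted mean of $4$ and $4/\alpha-2$, it is smaller than the original constant $\min\{4/\alpha,\,4+4s/(\alpha d)\}$. At the conformal rank $k=\lceil d(1-\alpha)\rceil$ we have $s\le\alpha d$, so both are at most 8. At $\alpha=1/d$ this rank gives $\Gamma=8-6/d$. No smaller constant than 8 can therefore hold across ranks, under either correction.

## 5 RELATED WORK

**Exact subset averages.** The closest work is Anonymous (2026, Appendices A and A.1). That proof breaks ties, weights each possible position of the correction, splits the score into two hinges and evaluates them by binary search in shifted weight arrays. Deletions need a second count, with three shifts of the weights and two triangular sums of losses. The present proof keeps sorting, cumulative sums and the classical law of an order statistic sampled without replacement (see O'Neill, 2022). It dispenses with the other steps. The decrements of $H_\nu$ are that paper's rank weights, so the formulas are related by summation by parts.

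Li (2026) computes a complete pinball risk and its split variance in $O(N\log N)$ time, also by weighting the position of the correction. That paper announces a delete-one sensitivity statistic as well, whose derivation I have not examined. Parmas et al. (2026) use shifted rank weights for all leave-one-out averages of subset order statistics, without a query-dependent loss.

**Integrating over thresholds.** This device is established. Ehm et al. (2016) represent quantile scores as mixtures of elementary threshold scores, and equation (5) below is a representation of that kind for the interval score (Gneiting & Raftery, 2007). Dhillon et al. (2024) integrate a binomial tail to obtain expected conformal set size. Anonymous (2026, Appendix N.1) does likewise for a population risk. The step taken here is to use the finite-sample version, where additivity of the totals supplies all deletions.

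**Paired bounds.** Stability of order statistics and the count of at most $s$ missed queries come from Anonymous (2026, Appendix B), which also finds the optimal constant for a subclass of center-only changes. The extremal block below modifies that paper's two-group examples. The maximum in (8) adapts the familiar formula for a sum of the $s$ largest terms.

## 6 CONCLUSION

At a fixed threshold, the complete interval score depends on one count and two sums of scales. Computing it and deleting a row from it are therefore the same calculation. On a single block, the score is also a maximum of simple sums, which gives its exact sensitivity to the endpoints.

## 7 LIMITATIONS

Proposition 1 is a known result with a new proof, and its order of complexity is unchanged. As in the original, the cost counts exact arithmetic operations and comparisons. It does not address bit complexity or rounding, and no implementation was timed. Proposition 2 needs a common scale and is a worst-case statement about blocks. The original paper's label-cost bounds, supplementary theorems and experiments are not revisited.

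## REFERENCES

Anonymous. The price of choosing: Forecast selection under fresh calibration. Submission to ICLR 2027, 2026.

Guneet S. Dhillon, George Deligiannidis, and Tom Rainforth. On the expected size of conformal prediction sets. In *AISTATS*, 2024. arXiv:2306.07254.

Werner Ehm, Tilmann Gneiting, Alexander Jordan, and Fabian Krüger. Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society, Series B*, 78(3):505–562, 2016. arXiv:1503.08195.

Tilmann Gneiting and Adrian E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102(477):359–378, 2007.

Peida Li. Calibrated functional prediction from overlapping nonlinear observations, 2026. arXiv:2611.20567.

Ben O'Neill. The distribution of order statistics under sampling without replacement, 2022. arXiv:2207.00270.

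Paavo Parmas, Yongmin Kim, Kohsei Matsutani, Shota Takashiro, Soichiro Nishimori, Takeshi Kojima, Yusuke Iwasawa, and Yutaka Matsuo. OrderGrad: Optimizing beyond the mean with order-statistic policy gradient estimation, 2026. arXiv:2606.06096.

## A PROOF OF PROPOSITION 1

**Threshold identity.** In (1), $h$ and $(e_j-h)_+$ are the lengths of $\{u:0\le u<h\}$ and $\{u:h\le u<e_j\}$. Substitute $u=v_j+c_jt$. Then $u\ge0$ means $t\ge f_j$. On that range, $u<h$ means $t<q$, and $u<e_j$ means $t<r_j$. Hence

$$\ell_j(q)=c_j\int_{f_j}^\infty\Bigl[\,2\cdot\mathbf 1\{t<q\}+\frac2\alpha\mathbf 1\{q\le t<r_j\}\Bigr]dt.\tag{5}$$

Draw the pool uniformly from $V\setminus\{j\}$. The event $t<q$ says that fewer than $k$ of its residuals are at most $t$. If $x$ of the $\nu-1$ available rows have such residuals, numbering them first shows that the event has probability $H_\nu(x)$. Here $x=n(t)$ for $t<r_j$, and $x=n(t)-1$ for $t\ge r_j$. The bracket in (5) therefore has mean $\phi_\nu(n(t))$ on $[f_j,r_j)$ and $\psi_\nu(n(t))$ on $[r_j,\infty)$. Summing over $j$ proves (2).

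**Deletion.** Now let $n,P,M$ be the totals of all $N$ rows. Removing row $i$ changes them to

$$\bigl(n,\;P,\;M-c_i\mathbf 1\{t\ge f_i\}\bigr)\quad\text{for }t<r_i,\qquad\quad (n-1,\;P-c_i,\;M)\quad\text{for }t\ge r_i.$$

Insert these in (2) with $\nu=N-1$. Writing $\phi=\phi_{N-1}$, $\psi=\psi_{N-1}$ and $W_b=M\phi(n-b)+P\psi(n-b)$ for $b=0,1$, we obtain

$$(N-1)\,U_{-i}=\int_{-\infty}^{r_i}W_0\,dt+\int_{r_i}^{\infty}W_1\,dt-c_i\int_{f_i}^{r_i}\phi(n)\,dt-c_i\int_{r_i}^{\infty}\psi(n-1)\,dt.\tag{6}$$

None of the four integrands depends on $i$.

**Evaluation.** A subset has $k$th smallest element $x$ when it contains $x$, $k-1$ smaller elements and $m-k$ larger ones. Thus

$$H_\nu(x-1)-H_\nu(x)=\binom{x-1}{k-1}\binom{\nu-1-x}{m-k}\Big/\binom{\nu-1}{m},\qquad 1\le x\le\nu-1,$$

and a table of factorials gives $H_N$ and $H_{N-1}$ in $O(N)$ operations.

Sort the $2N$ numbers $f_j,r_j$ and record the position of each. Nothing outside their range contributes to (2) or (6). Below it $M=P=0$, and above it $M=0$, $n=N$ and $\psi_N(N)=\psi_{N-1}(N-1)=0$.

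Scan the sorted list. Passing $f_j$ adds $c_j$ to $M$. Passing $r_j$ adds one to $n$ and moves $c_j$ from $M$ to $P$. Every integrand is constant between neighbors, so accumulating value times gap length tabulates its running integral. Tied points create gaps of length zero, which contribute nothing.

The scan yields the complete estimate by (2). Each $U_{-i}$ then takes $O(1)$ table lookups and operations by (6). One candidate costs $O(N\log N)$ operations and $O(N)$ space. Repeating this for each candidate, with its own scale, proves the proposition. ∎

### A.1 A worked example

This illustration is not part of the proof. Take $m=k=1$, $\alpha=1/2$ and three rows with $(v,c,e)=(2,1,0),(1,1,2),(0,2,4)$. Their pairs $(f,r)$ are $(-2,-2),(-1,1),(0,2)$. Throughout $[-2,2)$, $\phi(n)=4$ and $\psi(n-1)=2$.

| Gap | $n$ | $P$ | $M$ | $W_0$ | $W_1$ |
|---|---|---|---|---|---|
| $[-2,-1)$ | 1 | 1 | 0 | 2 | 2 |
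| $[-1,0)$ | 1 | 1 | 1 | 6 | 4 |
| $[0,1)$ | 1 | 1 | 3 | 14 | 8 |
| $[1,2)$ | 2 | 2 | 2 | 8 | 12 |

Equation (6) gives $2U_{-1}=26-8=18$, $2U_{-2}=22+12-8-2=24$ and $2U_{-3}=30-16=14$. Scoring the two remaining rows against each other gives $6+12$, $8+16$ and $6+8$, in agreement. Each of the last two sums includes a collapsed interval.

## B PROOF OF PROPOSITION 2

**The block score is a maximum.** Let $q_j$ be the $k$th smallest residual among the rows other than $j$, and put $\lambda=2/\alpha-2>0$. The issued half-width and the score (1) can be written as

$$h_j=\{e_j+c_j(q_j-r_j)\}_+,\qquad \ell_j(q_j)=\max\{2h_j,\;2e_j+\lambda(e_j-h_j)\}.\tag{7}$$

The first entry attains the maximum when $h_j\ge e_j$, and the second when $h_j\le e_j$. Sort the rows by residual, with ties in any order. The first $k$ have $q_j\ge r_j$, hence $h_j\ge e_j$. The last $s$ have $q_j\le r_j$, hence $h_j\le e_j$. Consequently

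$$dK=\max_{|J|=s}\Bigl[\sum_{j\notin J}2h_j+\sum_{j\in J}\{2e_j+\lambda(e_j-h_j)\}\Bigr],\tag{8}$$

because no bracket exceeds $dK$ by (7), and the last $s$ rows give equality.

**Upper bound.** Pass from $b$ to $a$. By (3), $v_j$ and $e_j$ move by at most $\epsilon c_j$, and $r_j$ by at most $\epsilon$. These bounds survive the replacement by $\max(e_j,v_j)$ and $(r_j)_+$ in Section 2. Order statistics are monotone and commute with common shifts, so $q_j$ also moves by at most $\epsilon$. Hence both

$$h_j=(v_j+c_jq_j)_+\qquad\text{and}\qquad e_j-h_j=\min\{e_j,\;c_j(r_j-q_j)\}$$

move by at most $2\epsilon c_j$. Each bracket in (8) therefore moves by at most $\{4k+(2+2\lambda)s\}c_{\max}\epsilon=d\Gamma c_{\max}\epsilon$, and so does their maximum.

**Equality.** Use unit scales, and let $b$ predict $[0,0]$ on every row. On $k$ rows, let the outcome be $2\epsilon$ and let $a$ predict $[-\epsilon,\epsilon]$. On the other $s$ rows, let the outcome be $3\epsilon$ and let $a$ predict $[-\epsilon,-\epsilon]$. The residuals in the two groups are $(\epsilon,4\epsilon)$ for $a$ and $(2\epsilon,3\epsilon)$ for $b$. None is negative, so the two corrections agree. Each query's correction is the residual of the opposite group.

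A query in the first group scores $10\epsilon$ under $a$ and $6\epsilon$ under $b$. A query in the second scores $(2+6/\alpha)\epsilon$ and $(4+2/\alpha)\epsilon$. The differences are $4\epsilon$ and $(4/\alpha-2)\epsilon$, so $K_a-K_b=\Gamma\epsilon$. ∎
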